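# The price of not knowing the number of repetitions when ranking the inputs of a stochastic computer model

Claude

*Autonomous unpublished manuscript*

**Abstract**

To rank the inputs of a stochastic computer model by their Sobol indices, a budget of runs must be divided between explorations and repetitions. Mazo's two-stage procedure learns this division from a small pilot experiment and is asymptotically oracle for an upper bound on the ranking error. It is shown that the oracle property cannot be extended to the ranking error itself. In the Gaussian linear model, the error of the oracle decays exponentially in the budget, while that of the two-stage procedure does not. Moreover, no Monte-Carlo procedure, however sequential, retains a fixed fraction of the oracle's exponent at all signal-to-noise ratios $s$. Here a Monte-Carlo procedure may reuse its draws at will but does not read their values.

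The loss is determined exactly in this model, with known noise variance. If $s$ ranges over $[1/M,1]$ and the guaranteed gap between the indices tends to zero slowly, the best guaranteed exponent is asymptotic to $c^*s/(2\log M)$, where $c^*=4.311\ldots$ is the sharp constant of an inequality for stopped Brownian motion. For procedures made of batches with fresh draws, $c^*$ is replaced by $1$. For general models with bounded kurtosis and separated indices, a monotone efficiency profile is attainable up to a constant if and only if it is summable over the dyadic values of $s$.

**Keywords:** Sobol; stochastic model; ranking; oracle; large deviations; optimal stopping.

## 1 Introduction

A stochastic computer model returns $Y=f(X,Z)$, where $X=(X_1,\dots,X_p)$, $p\ge2$, has independent coordinates and $Z$ is an independent noise that the user cannot control. Its Sobol indices of the first and second kind are
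$$
S'_j=\frac{\operatorname{Var}\mathrm E[Y|X_j]}{\operatorname{Var}Y},\qquad S''_j=\frac{\operatorname{Var}\mathrm E[Y|X_j]}{\operatorname{Var}\mathrm E[Y|X]}.
$$
Both kinds give the inputs the same ranks $R=(R_1,\dots,R_p)$. Mazo [11] measures the quality of estimated ranks by
$$
\mathrm{MRE}=\mathrm E\sum_{j=1}^p|\widehat R_j-R_j|.
$$
With $T$ runs and $m$ repetitions of each input point, he proves a bound of the form $\mathrm{MRE}\le v(m)/T$. He then estimates the minimizer of $v$ from $o(T)$ pilot runs and shows that, in terms of $v$, the resulting procedure does asymptotically as well as an oracle who knows the minimizer. The allocation problem has also been studied for variance and mean squared error criteria [7, 14, 17].

The MRE of the oracle can be exponentially small in $T$, so a bound of order $1/T$ says little about it. The natural strengthening of [11] would be an oracle property for the MRE itself. This paper shows that no Monte-Carlo procedure has this property, even on the Gaussian linear model used for the experiments in [11], and determines how much must be lost.

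The closest earlier work concerns the selection of the best of finitely many populations. There, learning the optimal sampling proportions does not secure the optimal error exponent [5, 10, 16], and no algorithm matches the oracle on all instances [2, 4, 6]. From [2, 4] we borrow the idea of comparing one reference model with many alternatives that compete for the same budget. In those papers the loss grows with the number of populations. Here it is unbounded with only two inputs, because the alternatives compete through the number of repetitions.

Lower bounds for adaptive repetitions are given in [8, 12, 15], and [12] also adds up requirements over scales. These bounds concern the estimation of a functional of a single population of conditional means, up to constant or logarithmic factors. Our bound concerns error exponents, covers designs that recombine the coordinates of earlier runs, and has a sharp constant.

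Section 2 defines the procedures and compares the two-stage procedure with its oracle. Section 3 gives the lower bound on the error. Section 4 builds procedures that attain it, with the sharp constant in the linear model and up to constants in general models with bounded kurtosis. Section 5 is a discussion. The proofs are in Appendix A and the Brownian inequality is in Appendix B.

## 2 Ranking with a fixed budget

### 2.1 Procedures and exponents

For each $j$, let $X_j^{(1)},X_j^{(2)},\dots$ be independent copies of $X_j$. The superscripts are called labels.

**Definition 1.** A *Monte-Carlo procedure* with budget $T$ makes at most $T$ runs. For each run it chooses labels $i_1,\dots,i_p$ and observes $f(X_1^{(i_1)},\dots,X_p^{(i_p)},Z)$ with a fresh $Z$. It finally returns $\widehat R\in\{1,\dots,p\}^p$. Each decision is a measurable function of the earlier outputs and of private randomness.

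It is a *batch procedure* if its runs are grouped into successive batches, the labels of each batch are chosen before any of its outputs is seen, and no draw $X_j^{(i)}$ is used in two batches.

The word "procedure" will mean a sequence of Monte-Carlo procedures, one for each $T$.

**Definition 2.** The *exponent* of a procedure at a model with distinct indices is $\liminf_{T\to\infty}-T^{-1}\log\mathrm{MRE}$.

Since $P(\widehat R\ne R)\le\mathrm{MRE}\le p^2P(\widehat R\ne R)$, this is also the exponent of the probability of a wrong ranking.

**Example 1 (pick-freeze).** One exploration draws independent copies $X,\widetilde X$. It computes the average $\bar Y_0$ of $m$ runs at $X$ and, for each $j$, the average $\bar Y_j$ of $m$ runs at the point obtained from $\widetilde X$ by putting $X_j$ in position $j$. The inputs are ranked by the sums of $\bar Y_0\bar Y_j$ over $n=\lfloor T/(m(p+1))\rfloor$ explorations. This is the method of [11], except that we round $n$ down instead of imposing divisibility conditions.

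### 2.2 The linear model

The *linear model* $(s,\pi)$ is
$$
Y=\sum_{j=1}^p\sqrt{s\pi_j}\,X_j+Z, \tag{1}
$$
where $X_1,\dots,X_p,Z$ are independent standard normal variables, $s>0$, and $\pi$ is a probability vector. The number $s$ is the signal-to-noise ratio, and $S''_j=\pi_j$. The *gap* $\delta(\pi)=\min_{i\ne j}|\pi_i-\pi_j|$ is always assumed positive.

The number of repetitions recommended in [11, (8)] is $m^*=(\sum_j\zeta_{3,j}/\sum_j\zeta_{1,j})^{1/2}$. In model (1), $\zeta_{3,j}=1$ and $\zeta_{1,j}=s^2(1+\pi_j^2)$, so that
$$
m^*=s^{-1}\Big(1+p^{-1}\sum_j\pi_j^2\Big)^{-1/2}.
$$
The *oracle* is the pick-freeze procedure with $m^*$ rounded, up or down, to a positive integer.

**Proposition 1.** *In model (1), pick-freeze with $m$ repetitions has exponent at least*
$$
\frac{\delta(\pi)^2s}{4(p+1)}\,\frac{ms}{(1+ms)^2}.
$$
*For $s\le1$, the exponent $e^\circ(s)$ of the oracle is at least $\delta(\pi)^2s/(20(p+1))$.*

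The two-stage procedure of [11] estimates $m^*$ from a pick-freeze pilot with $n_0$ explorations and $m_0$ repetitions, at a cost $K=m_0n_0(p+1)$. It then spends the remaining budget on a fresh pick-freeze experiment, with the estimate rounded and capped at $(T-K)/(p+1)$. Its oracle property is proved for $m_0,n_0\to\infty$ and $K/T\to0$.

**Proposition 2.** *If $m_0,n_0\to\infty$ and $K/T\to0$, the two-stage procedure has exponent zero at every linear model.*

This does not contradict [11], whose statements concern $v$. It does show that the MRE of the procedure is exponentially larger than that of its oracle.

## 3 A limit on all procedures

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put
$$
c^*=3+\frac{2(1-\Phi(1))}{\varphi(1)}=4.311\ldots,\qquad H(\pi)=-\sum_j\pi_j\log\pi_j\le\log p.
$$
A procedure that always returns the same ranking makes no error on some models. To exclude this trivial behavior, we take the worst ordering of the inputs.

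**Theorem 1.** *Fix a Monte-Carlo procedure and a vector $\pi$. Let $e(s)$ be the smallest of its exponents at the linear models $(s,\pi')$, where $\pi'$ ranges over the permutations of $\pi$. Then*
$$
\int_0^\infty\frac{e(s)}{s^2}\,ds\le\frac{c^*+H(\pi)}2.
$$
*For a batch procedure, the right-hand side can be replaced by $1/2$.*

The oracle keeps $e^\circ(s)/s$ bounded away from zero on $(0,1]$. By Theorem 1, a single procedure must make $e(s)/s$ integrable for the measure $ds/s$, which gives $(0,1]$ infinite mass. Proposition 1 therefore yields the following.

**Corollary 1.** *In the setting of Theorem 1,*
$$
\int_0^1\frac{e(s)}{e^\circ(s)}\,\frac{ds}s\le\frac{10(p+1)(c^*+\log p)}{\delta(\pi)^2}.
$$
*In particular, $\liminf_{s\to0}e(s)/e^\circ(s)=0$.*

**Remark 1.** A method that reads the inputs and knows that (1) is linear could simply run a regression. Without such knowledge, reading the inputs does not help in the worst case. Precisely, the first bound of Theorem 1 holds for methods that choose arbitrary input points sequentially, provided that, for each $T$, the MRE is replaced by its supremum over the models $f(\psi_1(x_1),\dots,\psi_p(x_p),z)$ with each $\psi_j$ preserving $N(0,1)$. These changes affect neither the indices nor the error of the oracle.

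## 4 Procedures that reach the limit

### 4.1 The sharp constant in the linear model

For $x,t\ge0$ and real $b$, put
$$
L_x(b,t)=\frac12\log(1+xt)-\frac{xb^2}{2(1+xt)}. \tag{2}
$$
A *probe at scale $m$* draws a fresh input point and runs it in blocks of $m$ repetitions. Let $S_i$ be the sum of the outputs of the first $i$ blocks, divided by $\sqrt m$. The probe stops after
$$
\nu=\min\{i\ge J_0:S_i^2\le i\}\wedge J \tag{3}
$$
blocks, where $1\le J_0\le J$ are integers. That is, a point is repeated until its average comes within one standard error of zero.

In model (1), the law of $(S_1,\dots,S_\nu)$ depends only on $x=ms$. Denote it by $P^x$, with expectation $\mathrm E^x$. Integrating out the Gaussian mean gives
$$
dP^x/dP^0=\exp\{-L_x(S_\nu,\nu)\}. \tag{4}
$$

Let $\mu=\mathrm E^0\nu$. The procedure below depends on a bound $M$ on $1/s$, on a small $\eta>0$, and on constants $\alpha,\rho\ge1$ and $c\in\{1,c^*\}$. Put
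$$
\gamma=\frac{(1-3\eta)T}{\mu\log M},\qquad \theta(u)=\frac{(1-3\eta)^2\,c\,u\,T}{2\log M},
$$
$$
n_1=\lfloor\alpha\gamma\rfloor,\qquad n_m=\lfloor\gamma/m^2\rfloor\quad(2\le m\le\rho M).
$$

**Algorithm 1.**

*Stage 1.* For $m=1,2,\dots,\lfloor\rho M\rfloor$ in this order, make $n_m$ probes at scale $m$. Stop early if $\lfloor(1-\eta)T\rfloor$ runs have been used. Reject a value $u\in[1/M,1]$ if all probes at scales $m\le\rho/u$ were completed and
$$
\ell(u):=\sum_{m\le\rho/u}\ \sum_{\text{probes at scale }m}L_{mu}(S_\nu,\nu)\ \ge\ \theta(u).
$$
Let $\widehat s$ be the supremum of the values not rejected, or $1/M$ if all are rejected.

*Stage 2.* Rank the inputs by a fresh pick-freeze experiment with budget $\lfloor\eta T\rfloor$ and $\lceil1/\widehat s\,\rceil$ repetitions.

The proportions of [11] are reversed: almost all of the budget goes to the pilot.

**Theorem 2.** *For every $\epsilon\in(0,1)$ there are a constant $C_\epsilon$ and parameters $\eta,\alpha,\rho,J_0,J$ such that Algorithm 1 with $c=c^*$ has exponent at least*
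$$
(1-\epsilon)\frac{c\,s}{2\log M}
$$
*at every linear model with $1/M\le s\le1$ and $\delta(\pi)^2\log M\ge C_\epsilon p$. The same holds with $c=1$ and $J_0=J=1$, in which case Algorithm 1 is a batch procedure.*

Let $G(M,\delta)$ be the supremum of the numbers $g$ for which some Monte-Carlo procedure has exponent at least $gs$ at all linear models with $1/M\le s\le1$ and $\delta(\pi)\ge\delta$. Define $G_{\rm batch}$ in the same way for batch procedures.

**Corollary 2.** *Fix $p$ and let $M\to\infty$, $\delta\to0$ and $\delta^2\log M\to\infty$. Then*
$$
G(M,\delta)\sim\frac{c^*}{2\log M},\qquad G_{\rm batch}(M,\delta)\sim\frac1{2\log M}.
$$
*If $p=2$, both equivalences also hold for any fixed $\delta\in(0,1]$.*

Thus neither constant, $c^*$ or $1/2$, can be lowered in Theorem 1. In this regime two batches are as good as any number of batches, while deciding point by point when to stop repeating gains exactly the factor $c^*$.

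### 4.2 General models

For a general model, let $g(X)=\mathrm E[Y|X]$, $V=\operatorname{Var}g(X)$, $\sigma^2=\mathrm E(Y-g(X))^2$ and $s=V/\sigma^2$. Let $\mathcal F(\kappa,\delta)$ be the class of models such that $0<s\le1$ and
$$
\mathrm E(g(X)-\mathrm EY)^4\le\kappa V^2,\qquad \mathrm E(Y-g(X))^4\le\kappa\sigma^4,\qquad\min_{i\ne j}|S''_i-S''_j|\ge\delta.
$$
Interactions and input-dependent noise are allowed, and $\mathrm EY$, $V$ and $\sigma^2$ are unknown. Put $k(s)=\lceil\log_2(2/s)\rceil$.

**Theorem 3.** *Let $w_0\ge w_1\ge\dots>0$ satisfy $\sum_kw_k\le1$. There is a procedure with two batches, depending only on $p,\kappa,\delta$ and $w$, whose exponent at every model of $\mathcal F(\kappa,\delta)$ is at least*
$$
\frac{c_0\,s}{\kappa}\min\Big(w_{k(s)},\frac{\delta^2}p\Big),
$$
*where $c_0>0$ is an absolute constant.*

**Corollary 3.** *Let $\kappa\ge3$, and let $\delta>0$ be such that $\delta(\pi)\ge\delta$ for some $\pi$. Let $(w_k)$ be positive and nonincreasing. There exist $C>0$ and a Monte-Carlo procedure with exponent at least $s\,w_{k(s)}/C$ throughout $\mathcal F(\kappa,\delta)$ if and only if $\sum_kw_k<\infty$.*

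For instance, an exponent of order $s/\log^a(2/s)$ can be guaranteed for every $a>1$, but not for $a=1$.

## 5 Discussion

For the bound studied in [11], the number of repetitions can be learned at no asymptotic cost. For the ranking error itself, a Monte-Carlo procedure must guard against every noise level at once. In the linear model this costs a factor logarithmic in the range of noise levels.

The results are asymptotic, first in $T$ and then in $M$. The oracle's own constant is small, so the bound falls below it only for very wide ranges of $s$. No practical advantage is claimed for Algorithm 1 at moderate budgets.

Two questions are left open. The first is whether the term $H(\pi)$ in Theorem 1 is necessary. It comes from designs that recombine the coordinates of earlier runs, and it vanishes in the worst case that determines Corollary 2. The second is the sharp constant for the class $\mathcal F(\kappa,\delta)$.

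## A Proofs

For a given procedure and a given $\pi$, let $P_s$ be the joint law of the outputs and the private randomness in model (1). Under $P_0$, the outputs are independent standard normal variables, whatever $\pi$ and whatever the labels. Put $\Lambda_s=dP_s/dP_0$.

Index the draws by pairs $a=(j,i)$ and write $\pi_a=\pi_j$. To run $t$, associate the unit vector $\xi_t$ with coordinate $\sqrt{\pi_a}$ at each of the $p$ draws it uses, and zero elsewhere. Given the past, the outputs of a batch have law $N(0,I+s\Gamma)$, where $\Gamma$ is the Gram matrix of its vectors $\xi_t$.

### Proof of Proposition 1

Let $\pi_i>\pi_j$ and $x=ms$. The variables $\bar Y_0$ and $\bar Y_i-\bar Y_j$ are centered and jointly Gaussian. Their variances are $s+1/m$ and $2s(\pi_i+\pi_j)+2/m$, and their covariance is $s(\pi_i-\pi_j)$. Their correlation $r\in(0,1)$ therefore satisfies
$$
r^2\ge\frac{\delta(\pi)^2x^2}{2(1+x)^2}.
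$$
For standard normal variables $N,N'$ with correlation $r$, we have $\mathrm Ee^{-\lambda NN'}=((1+\lambda r)^2-\lambda^2)^{-1/2}$. At $\lambda=r/(1-r^2)$, this equals $\sqrt{1-r^2}\le e^{-r^2/2}$. The pair is thus misordered with probability at most $e^{-nr^2/2}$, and a union bound gives the first claim.

If $s\le1$, the oracle's $m$ satisfies $m^*/2\le m\le2/s$, and $m^*s\ge\sqrt{2/3}$. Hence $x\in[6^{-1/2},2]$, an interval on which $x/(1+x)^2\ge1/5$. ∎

### Proof of Proposition 2

In [11, (9)–(15)], $\widehat\zeta_{3,j}$ is the average, over the pilot explorations, of a product of two empirical variances, each based on $m_0$ runs. The estimator $\widehat\zeta_{1,j}$ is the empirical variance, over explorations, of an average of $m_0$ products of two outputs.

Under $P_0$, it follows that $\widehat\zeta_{3,j}\to1$ in probability, while $\widehat\zeta_{1,j}\ge0$ and $\mathrm E_0\widehat\zeta_{1,j}\le1/m_0$. The selected number of repetitions $\widehat m$ therefore tends to infinity in $P_0$-probability.

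We have $\mathrm{KL}(N(0,I)\,\|\,N(0,I+s\Gamma))\le\frac12\log\det(I+s\Gamma)$. For the pilot, this is at most $sK/2$. The second stage repeats $q\le T/\widehat m$ points, so its Gram matrix has rank at most $q$ and trace $q\widehat m$. By concavity, its log-determinant is at most $q\log(1+s\widehat m)$. The chain rule and bounded convergence give
$$
\mathrm{KL}(P_0\|P_s)\le\frac{sK}2+\frac T2\,\mathrm E_0\frac{\log(1+s\widehat m)}{\widehat m}=o(T).
$$
Let $R$ be the ranking of $\pi$ and $\mathcal E=\{\widehat R\ne R\}$. By symmetry between the inputs, $P_0(\mathcal E)\ge1/2$. The data processing inequality gives
$$
P_0(\mathcal E)\log\frac1{P_s(\mathcal E)}\le\mathrm{KL}(P_0\|P_s)+\log2=o(T).\qquad∎
$$

### Proof of Theorem 1

By adding idle runs and renaming labels, we may assume that exactly $T$ runs are made and that all labels are at most $T$.

**Step 1: change of measure.** Distinct permutations of $\pi$ have distinct rankings, and $P_0$ does not depend on the permutation. For each $T$, some permutation therefore has a ranking $R$ for which $\mathcal E=\{\widehat R\ne R\}$ satisfies $P_0(\mathcal E)\ge1/2$. Call this permutation $\pi$ again. It does not depend on $s$. Since $P_s(\mathcal E)=P_0(\mathcal E)\,\mathrm E_0[\Lambda_s|\mathcal E]$, Jensen's inequality gives
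$$
0\le-\log P_s(\mathcal E)\le\log2+\mathrm E_0[-\log\Lambda_s\,|\,\mathcal E].
$$
By Fatou's lemma, it is enough to prove, for every $\epsilon>0$, that
$$
\limsup_{T\to\infty}\frac1T\int_\epsilon^\infty\mathrm E_0[-2\log\Lambda_s\,|\,\mathcal E]\,\frac{ds}{s^2}\le c^*+H(\pi), \tag{5}
$$
with $1$ on the right for batch procedures.

**Step 2: batch procedures.** Express the outputs of each batch in an eigenbasis of its Gram matrix. This produces variables $z_1,\dots,z_T$, independent and standard normal under $P_0$, and predictable eigenvalues $\lambda_t\ge0$ with sum $T$, such that
$$
-2\log\Lambda_s=\sum_t\Big[\log(1+s\lambda_t)-\frac{s\lambda_t}{1+s\lambda_t}\Big]+\sum_t(1-z_t^2)\frac{s\lambda_t}{1+s\lambda_t}.
$$
The bracket divided by $s^2$ is the derivative of $-s^{-1}\log(1+s\lambda_t)$. The first sum is thus nonnegative, with integral $T$ against $ds/s^2$ on $(0,\infty)$. The second sum is a martingale with second moment at most $2T$, so its mean given $\mathcal E$ is at most $2\sqrt T$. This proves the batch case.

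**Step 3: separating the draws.** Now consider any procedure. Let $N_a$ be the number of runs that use draw $a$, and let $S_a$ be the sum of their outputs. For each $j$, $\sum_iN_{(j,i)}=T$, and hence $\sum_a\pi_aN_a=T$.

Put $A=\sum_t\xi_t\xi_t^\top$ and $b=(\sqrt{\pi_a}S_a)_a$. Given the vector $\mathbf x$ of all draws, the likelihood ratio is $\exp(\sqrt s\,b^\top\mathbf x-s\,\mathbf x^\top A\mathbf x/2)$. Integrating out $\mathbf x$ gives
$$
-2\log\Lambda_s=\log\det(I+sA)-s\,b^\top(I+sA)^{-1}b.
$$
The diagonal of $A$ is $(\pi_aN_a)_a$, so Hadamard's inequality bounds the determinant by $\prod_a(1+s\pi_aN_a)$.

By the Cauchy–Schwarz inequality, $(\xi_t^\top z)^2$ is at most the sum of $z_a^2$ over the draws used in run $t$, for every vector $z$. Hence $A\preceq\operatorname{diag}(N_a)$, and $(I+sA)^{-1}\succeq\operatorname{diag}((1+sN_a)^{-1})$. It follows that
$$
-2\log\Lambda_s\le2\sum_a\pi_aL_s(S_a,N_a)+\sum_a\big[\log(1+s\pi_aN_a)-\pi_a\log(1+sN_a)\big].
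$$

For $t>0$,
$$
\int_\epsilon^\infty\frac{\log(1+st)}{s^2}\,ds=\frac{\log(1+\epsilon t)}\epsilon+t\log\Big(1+\frac1{\epsilon t}\Big). \tag{6}
$$
Each bracket above is nonnegative by concavity. Letting $\epsilon\to0$ in (6) shows that its integral against $ds/s^2$ on $(0,\infty)$ is $-N_a\pi_a\log\pi_a$. Consequently,
$$
\int_\epsilon^\infty(-2\log\Lambda_s)\frac{ds}{s^2}\le TH(\pi)+\sum_a\pi_a\Psi(S_a,N_a), \tag{7}
$$
where $\Psi(0,0)=0$ and, for $t>0$,
$$
\Psi(b,t)=2\int_\epsilon^\infty L_s(b,t)\frac{ds}{s^2}=\frac{\log(1+\epsilon t)}\epsilon+(t-b^2)\log\Big(1+\frac1{\epsilon t}\Big).
$$

**Step 4: a supermartingale.** Let $\mathcal D=\partial_t+\frac12\partial_b^2$. Differentiation gives
$$
\mathcal DL_x=\frac{x^2b^2}{2(1+xt)^2},\qquad\mathcal D\Psi=\frac{b^2}{t(1+\epsilon t)}\le\frac{b^2}t. \tag{8}
$$
Take the function $U\ge0$ of Lemma 1 in Appendix B. Set $\Xi=\Psi+U-c^*t$ and $\Xi(0,0)=0$. By (8) and Lemma 1, $\mathcal D\Xi\le0$. For a Brownian motion $B$, we also have $\mathrm E\,\Xi(B_t,t)\to0$ as $t\to0$. Itô's formula therefore gives, for a standard normal variable $z$,
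$$
\mathrm E\,\Xi(b+z,t+1)\le\Xi(b,t)\qquad\text{if }t\ge1\text{ or }(b,t)=(0,0). \tag{9}
$$

**Step 5: conditioning on the error.** Inequality (9) controls unconditional means. To condition on $\mathcal E$ without losing a factor, we truncate. Fix $\eta>0$. Choose an integer $J\ge1/(\epsilon\eta)$ such that (6) is at most $\eta t$ for all $t\ge J$. Let $N'_a=N_a\wedge J$, and let $S'_a$ be the sum of the first $N'_a$ outputs that use $a$. Then
$$
\Psi(S_a,N_a)\le(c^*+\eta)N_a+\Xi(S'_a,N'_a)+\eta S_a'^{\,2}. \tag{10}
$$
If $N_a\le J$, this follows from $U\ge0$. If $N_a>J$, it follows from $\Psi(S_a,N_a)\le\eta N_a$ and $\Xi(S'_a,J)\ge-S_a'^{\,2}/(\epsilon J)-c^*J$.

Fix $j$ and follow $\sum_i\Xi(S'_{(j,i)},N'_{(j,i)})$ run by run. At most one term changes at each run, and it is selected before the output is seen. By (9), the sum is a $P_0$-supermartingale started at zero.

Under $P_0$, the outputs that use a given draw form an initial segment of a sequence of independent standard normal variables. Since there are at most $T$ labels, the expected sum of the squared increments of the supermartingale is at most
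$$
T\sum_{n<J}\mathrm E\big[\Xi(B_{n+1},n+1)-\Xi(B_n,n)\big]^2=O(T).
$$
By Doob's decomposition, its final value is bounded above by that of a martingale with second moment $O(T)$. Its mean given $\mathcal E$ is therefore at most $O(\sqrt T)$.

Finally, $\mathrm E_0S_a'^{\,2}=\mathrm E_0N'_a$, so $\mathrm E_0[\sum_a\pi_aS_a'^{\,2}\,|\,\mathcal E]\le2T$. By (7) and (10), the left-hand side of (5) is at most $H(\pi)+c^*+3\eta$. Let $\eta\to0$. ∎

### Proof of Remark 1

Given a method that chooses input points, build a Monte-Carlo procedure by simulating it and giving a new label to each new value it requests for an input. This procedure does not depend on the model.

Fix $T$ and the model. For an integer $N$, take independent uniform variables $U_{j,l}$ on $(0,1)$ and set
$$
\psi_j(x)=\Phi^{-1}\big((N\Phi(x)+U_{j,\lfloor N\Phi(x)\rfloor})\bmod1\big),
$$
with any value at the finitely many points where this is undefined. Each realization of $\psi_j$ preserves $N(0,1)$.

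The first value requested in a cell $\{x:\lfloor N\Phi(x)\rfloor=l\}$ is mapped to a fresh standard normal variable. The two experiments can thus be coupled until two distinct values of one input are requested in the same cell. The probability of this event can be computed in the Monte-Carlo experiment, which does not depend on $N$, and it tends to zero as $N\to\infty$. Hence the MRE of the Monte-Carlo procedure is at most the supremum over $\psi$ of the MRE of the given method, and Theorem 1 applies. ∎

### Proof of Theorem 2

**Step 1: the parameters.** Choose $\eta\in(0,1/4)$ with $(1-3\eta)^2\ge1-\epsilon$. Write $L_x$ for $L_x(S_\nu,\nu)$ and put $\mathcal K(x)=\mathrm E^0L_x$. By (4), this is a Kullback–Leibler divergence. It is continuous and positive for $x>0$.

Under $P^0$, represent $S_i$ as $B_i$ for a Brownian motion $B$. Itô's formula, (8) and Tonelli's theorem give
$$
\int_0^\infty\frac{\mathcal K(x)}{x^2}\,dx=\frac12\,\mathrm E\int_0^\nu\frac{B_t^2}t\,dt.
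$$
For $\nu=1$, this equals $1/2$. For $c=c^*$, Lemma 2 provides $J_0,J$ for which it exceeds $(1-\eta)c\mu/2$. In both cases, we can choose $\rho\ge1$ with $\int_0^\rho\mathcal K(x)x^{-2}dx>(1-\eta)c\mu/2$.

By Fatou's lemma applied to Riemann sums, there is $u_0>0$ such that
$$
\sum_{m\le\rho/u}\frac{\mathcal K(mu)}{m^2}\ge(1-2\eta)\frac{c\mu u}2\qquad\text{for }u\le u_0.
$$
Choose $\alpha\ge1$ such that $\alpha\mathcal K\ge c\mu/2$ on $[u_0,1]$. Note that $\theta(u)=(1-3\eta)\gamma c\mu u/2$ and $c\mu\ge1$. For all $u\in[1/M,1]$, we obtain
$$
\sum_{m\le\rho/u}n_m\mathcal K(mu)\ge\theta(u)+\frac{\gamma\eta u}2-O(1),\qquad\sum_{m\le\rho/u}n_mm^2\le\frac{\gamma(\alpha+\rho)}u. \tag{11}
$$
Here and below, $O(1)$ is uniform in $u$ as $T\to\infty$ with $M$ fixed.

The hypothesis implies $\log M\ge C_\epsilon$, so we may assume that $M$ is large in terms of $\epsilon$. We generate all probes, whether or not the budget allows their completion. Then $\ell(u)$ is always defined and is a sum of independent terms.

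**Step 2: $\widehat s$ is not too small.** By (4), $\mathrm E_se^{\ell(s)}=1$. Markov's inequality gives
$$
P_s(\widehat s<s)\le P_s(\ell(s)\ge\theta(s))\le e^{-\theta(s)}.
$$

**Step 3: a moment bound.** Put $W=(J+S_\nu^2)/2$, so that $|L_x|\le xW$. The constant $C_1=\mathrm E^0W^2e^{W/(2J)}$ is finite because $\nu\le J$. Fix $\lambda>0$ such that $4\lambda\rho J\le1$ and $8C_1\lambda(\alpha+\rho)\le\eta$.

Let $x\le\rho$ and $y\le\lambda x$. The inequalities $e^z\le1+z+z^2e^{|z|}/2$ and $|e^{-L_y}-1|\le yWe^{yW}$ give
$$
\mathrm E^ye^{-\lambda L_x}\le1-\lambda\,\mathrm E^0[e^{-L_y}L_x]+\frac{C_1\lambda^2x^2}2\le\exp\{-\lambda\mathcal K(x)+2C_1\lambda^2x^2\}. \tag{12}
$$
Choose $Q\ge2c\mu/(\lambda\eta)$ so large that $\mathrm E^y\nu\le(1+\eta/2)\mu$ for all $y\le\rho/Q$. This is possible by continuity at $y=0$. The constant $Q$ does not depend on $M$, $p$ or the model, and $Q\ge1/\lambda$.

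**Step 4: $\widehat s$ is not too large.** If $\widehat s>Qs$, some $u\in(Qs,1]$ is not rejected. Then either the probes at scales $m\le\rho/(Qs)$ need more than $(1-\eta)T$ runs, or $\ell(u)<\theta(u)$.

For large $M$, the expected cost of those probes is at most
$$
(1+\eta/2)\,\mu\gamma\,(\alpha+\log(\rho M))\le(1-2\eta)T.
$$
A probe at scale $m$ costs at most $mJ$. By Hoeffding's inequality, the second part of (11) and $\gamma\le T/\log M$, the first event has probability at most
$$
\exp\Big\{-\frac{2\eta^2Ts\log M}{J^2(\alpha+\rho)}\Big\}.
$$
This is at most $e^{-\theta(s)}$ for large $M$.

For the second event, first fix $u\in(Qs,1]$. Apply (12) to each probe with $x=mu$ and $y=ms$. With (11), this gives
$$
P_s\big(\ell(u)\le\theta(u)+J\big)\le\exp\Big\{-\frac{\lambda\gamma\eta u}2+2C_1\lambda^2\gamma(\alpha+\rho)u+O(1)\Big\}\le e^{-\lambda\gamma\eta u/4+O(1)}.
$$
By the choice of $Q$, the last term is at most $e^{-\theta(s)+O(1)}$.

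To cover all $u$ at once, consider the grid formed by the points $i/T$ and $\rho/m$ that lie in $[1/M,1]$. Let $u'$ be the least grid point with $u'\ge u$. The sums $\ell(u)$ and $\ell(u')$ involve the same probes. The second term of (2) is nonincreasing in $x$, so $L_{mu}\ge L_{mu'}-Jm/(2T)$. Since $\sum_mn_mm\le T$ for large $M$, we get $\ell(u)\ge\ell(u')-J$.

Thus $\ell(u)<\theta(u)$ implies $\ell(u')\le\theta(u')+J$. A union bound over the $O(T)$ grid points, together with Step 2, yields
$$
P_s(\widehat s\notin[s,Qs])\le O(T)\,e^{-\theta(s)}.
$$

**Step 5: the ranking.** If $\widehat s\in[s,Qs]$, then $\lceil1/\widehat s\,\rceil s\in[1/Q,2]$. By Proposition 1, the conditional error probability of Stage 2 then has exponent at least
$$
\frac{\eta\,\delta(\pi)^2s}{36\,Q\,(p+1)}.
$$
This exceeds $\theta(s)/T$ when $\delta(\pi)^2\log M\ge C_\epsilon p$ with $C_\epsilon$ large enough. The exponent of Algorithm 1 is therefore at least $\theta(s)/T\ge(1-\epsilon)cs/(2\log M)$. ∎

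### Proof of Corollary 2

Theorem 2 gives the lower bounds on $G$ and $G_{\rm batch}$. Conversely, if $e(s)\ge gs$ on $[1/M,1]$, the integral in Theorem 1 is at least $g\log M$. This settles the batch case.

In the general case, take $\pi$ with entries $0,\delta,\dots,(p-2)\delta$ and a last entry carrying the remaining mass. For small $\delta$, its gap is at least $\delta$, and $H(\pi)\to0$ as $\delta\to0$. For $p=2$, this vector is $(0,1)$, which has gap $1$ and entropy $0$. ∎

### Proof of Theorem 3

The procedure combines the median-of-means device with a choice of scale in the manner of Lepski [9]. The letter $C$ denotes absolute constants.

Let $\bar Y$ be the average of $m$ runs at a random point, and put $v_m=V+\sigma^2/m$. Expanding the fourth power conditionally on $X$ gives $\mathrm E(\bar Y-g(X))^4\le3\kappa\sigma^4/m^2$. By Minkowski's inequality,
$$
\mathrm E(\bar Y-\mathrm EY)^4\le12\kappa v_m^2. \tag{13}
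$$

**First batch.** Let $\bar Y'$ be a second average at the same point, and $\bar Y''$ an average at an independent point. The variable
$$
\Delta=(\bar Y-\bar Y'')^2-2(\bar Y-\bar Y')^2
$$
has mean $2(V-\sigma^2/m)$, and $\mathrm E\Delta^2\le C\kappa v_m^2$ by (13). If $ms\le1/2$ or $ms\ge2$, then $|\mathrm E\Delta|\ge2v_m/3$.

Call a *vote* the sign of a sum of $n'=\lceil C\kappa\rceil$ independent copies of $\Delta$. For such $m$ and $C$ large enough, Chebyshev's inequality shows that a vote has the sign of $ms-1$ with probability at least $3/4$.

For each $l\ge0$, collect $N_l=\lfloor w_lT/(6n'2^l)\rfloor$ votes with $m=2^l$. This costs at most $T/2$ runs. Let $\widehat m$ be the least $2^l$ with a strict majority of positive votes, or $1$ if there is none.

For $k=k(s)$, we have $2\le2^ks<4$, and $N_l\ge N_k$ for $l\le k$. By Hoeffding's inequality, $1/2<\widehat ms<4$ except with probability at most $(k+1)e^{-N_k/8}$. The exponent of this probability is at least $sw_k/(C\kappa)$.

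**Second batch.** Spend the other half of the budget on pick-freeze explorations with $\widehat m$ repetitions, adding to each an average $\bar Y''$ at an independent point. The variable $(\bar Y_0-\bar Y'')(\bar Y_i-\bar Y_j)$ has mean $V(S''_i-S''_j)$. By (13), its second moment is at most $C\kappa v_{\widehat m}^2$.

If $1/2<\widehat ms<4$, then $v_{\widehat m}\le3V$. A sum of this variable over a group of $\lceil C\kappa/\delta^2\rceil$ explorations then has the sign of $S''_i-S''_j$ with probability at least $3/4$. One group costs at most $Cp\kappa/(\delta^2s)$ runs and serves all pairs.

Order each pair by majority over the groups, and let $\widehat R_j$ be one plus the number of inputs that $j$ beats. By Hoeffding's inequality and a union bound, the conditional error probability has exponent at least $\delta^2s/(Cp\kappa)$. ∎

### Proof of Corollary 3

If $w$ is summable, normalize it and apply Theorem 3, using $\min(w_k,\delta^2/p)\ge w_k\delta^2/p$. Conversely, the class contains all linear models with $s\le1$ and $\delta(\pi)\ge\delta$. Theorem 1 then gives
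$$
\log2\sum_{k\ge2}w_k=\int_0^1w_{k(s)}\frac{ds}s<\infty.\qquad∎
$$

## B A sharp inequality for stopped Brownian motion

The two lemmas below show that $c^*$ is the best constant in
$$
\mathrm E\int_0^\tau\frac{B_t^2}t\,dt\le c^*\,\mathrm E\tau, \tag{14}
$$
where $\tau$ ranges over the bounded stopping times of a standard Brownian motion $B$. Square-root boundaries and their use in sharp inequalities go back to [1, 3], and integrals of functions of $|B_t|$ alone are treated in [13]. We are not aware of an earlier statement of (14).

**Lemma 1.** *There is an even function $h\ge0$, vanishing on $[-1,1]$, with the following properties. It is $C^1$ and piecewise $C^2$, its derivative has polynomial growth, and $h(x)\le C(x^2-1)\log|x|$ for $|x|\ge1$. The function $U(b,t)=t\,h(b/\sqrt t)$ satisfies*
$$
\mathcal DU+b^2/t-c^*\le0\qquad(t>0,\ b^2\ne t),
$$
*with equality when $b^2>t$.*

*Proof.* For $x\ge1$, let
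$$
F(x)=\int_1^x(y^2-1)(c^*-y^2)\varphi(y)\,dy.
$$
Integration by parts gives
$$
\int_1^\infty(y^2-1)\varphi(y)\,dy=\varphi(1),\qquad\int_1^\infty y^2(y^2-1)\varphi(y)\,dy=3\varphi(1)+2(1-\Phi(1)).
$$
Thus $F(\infty)=0$ by the definition of $c^*$. Since $F$ first increases and then decreases, $F\ge0$. It has a double zero at $1$, and it is $O(x^3\varphi(x))$ at infinity. Hence
$$
q(x)=\int_1^x\frac{2F(y)}{(y^2-1)^2\varphi(y)}\,dy
$$
is smooth on $[1,\infty)$, with $0\le q'(x)\le C/x$.

Set $h(x)=(x^2-1)q(|x|)$ for $|x|\ge1$, and $h=0$ elsewhere. Then $h(1)=h'(1)=0$, and the stated regularity and growth follow.

With $x=b/\sqrt t$, we have $\mathcal DU=h-xh'/2+h''/2$. This operator annihilates $x^2-1$, so for $x>1$,
$$
\mathcal DU=\frac{\big((x^2-1)^2\varphi\,q'\big)'}{2(x^2-1)\varphi}=c^*-x^2.
$$
The case $x<-1$ is symmetric. For $|x|<1$, $\mathcal DU=0\le c^*-x^2$. ∎

Since $h'$ is locally Lipschitz, Itô's formula applies to $U(B_t,t)=t\,h(B_t/\sqrt t)$ for $t>0$. Applying it between $t_0$ and $\tau\vee t_0$, using $U\ge0$, and letting $t_0\to0$ gives (14).

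**Lemma 2.** *For every $c<c^*$ there are integers $1\le J_0\le J$ such that $\nu=\min\{i\in\mathbb N:i\ge J_0,\ B_i^2\le i\}\wedge J$ satisfies*
$$
\mathrm E\int_0^\nu\frac{B_t^2}t\,dt>c\,\mathrm E\nu.
$$

*Proof.* Let $\tau_\infty=\inf\{t\ge1:B_t^2\le t\}$. If $\mathrm E\tau_\infty$ were finite, Wald's identity would give $\mathrm EB_{\tau_\infty}^2=\mathrm E\tau_\infty$. But $B_{\tau_\infty}^2\le\tau_\infty$, with strict inequality on $\{|B_1|<1\}$. Hence $\mathrm E\tau_\infty=\infty$.

For an integer $N$, let $\tau=\tau_\infty\wedge N$, so that $\mathrm E\tau\to\infty$ as $N\to\infty$. By Wald's identity,
$$
\mathrm E(B_\tau^2-\tau)^+=\mathrm E(\tau-B_\tau^2)^+=\mathrm E(1-B_1^2)^+\le1.
$$
The Burkholder–Davis–Gundy inequality gives $\mathrm EB_\tau^4\le C\,\mathrm E\tau^2\le CN\,\mathrm E\tau$.

For every $\eta>0$, the growth of $h$ gives $h(x)\le C_\eta(x^2-1)^++\eta x^4$. Since $U(B_\tau,\tau)$ vanishes unless $\tau=N$,
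$$
\mathrm EU(B_\tau,\tau)\le C_\eta+\eta\,\mathrm EB_\tau^4/N\le C_\eta+C\eta\,\mathrm E\tau.
$$
On $(1,\tau)$ we have $B_t^2>t$, so equality holds in Lemma 1. By Itô's formula,
$$
\mathrm E\int_1^\tau\Big(\frac{B_t^2}t-c^*\Big)dt=\mathrm EU(B_1,1)-\mathrm EU(B_\tau,\tau)\ge-C_\eta-C\eta\,\mathrm E\tau.
$$
Taking $\eta$ small and then $N$ large gives $\mathrm E\int_0^\tau B_t^2t^{-1}dt>c\,\mathrm E\tau$.

It remains to discretize. Let $\tau_n$ be the first time in $\{1,1+1/n,1+2/n,\dots\}$ at which $B_t^2\le t$, capped at $N$. Then $\tau_n\ge\tau$. On $\{\tau<N\}$, the strong Markov property and the law of the iterated logarithm show that the path enters the open region $\{b^2<t\}$ immediately after $\tau$. Hence $\tau_n\to\tau$ almost surely.

By dominated convergence, the strict inequality holds for $\tau_n$ when $n$ is large. Brownian scaling by the factor $n$ preserves it and turns $\tau_n$ into $\nu$, with $J_0=n$ and $J=nN$. ∎
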